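# Exact order of cumulants for functionals of powers of a periodogram

Claude

*Autonomous unpublished manuscript*

**Abstract.** For stationary processes with bounded cumulant spectral densities, we find the exact worst-case order of all joint cumulants of integrals of powers of a tapered periodogram with bounded weights. For the $k$th power and $n\ge2$, the $n$th cumulant is $O(T^{\lfloor((k-1)n+1)/(2k-1)\rfloor-n})$, and one sequence of independent variables attains this order for all $k$ and $n$. Hence the bound $O(T^{1-n})$ stated by Sakhno is false when $k\ge2$ and $n\ge5$. For linear processes with geometrically decaying coefficients, under smoothness, moment and nondegeneracy conditions, we also prove an Edgeworth expansion with remainder $O(T^{-1})$. If the process is skewed, and neither the weight nor the spectral density vanishes at zero, the correction polynomial has degree $2k$. No polynomial of lower degree then improves on the rate $T^{-1/2}$.

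## 1 Introduction

Let $Y(t)$, $t\in\mathbb Z$, be a real strictly stationary process with mean zero, observed on $K_T=\{-T,\dots,T\}$. We work in the setting of Sakhno [11] and put $\Lambda=(-\pi,\pi]$.

**Assumption 1.** All moments of $Y(t)$ are finite, and for each $r\ge2$ there is $f_r\in L_1(\Lambda^{r-1})$ with
$$\operatorname{cum}\big(Y(t_1),\dots,Y(t_{r-1}),Y(0)\big)=\int_{\Lambda^{r-1}}f_r(\gamma)\,e^{i\sum_j\gamma_jt_j}\,d\gamma .$$

**Assumption H.** The taper $h$ is even, nonnegative and of bounded variation, it vanishes outside $[-1,1]$, and $\int h^2>0$.

Write $f=f_2$, $h_T(t)=h(t/T)$, and
$$H_{r,T}(\lambda)=\sum_{t\in K_T}h_T^r(t)e^{-i\lambda t},\qquad d_T(\lambda)=\sum_{t\in K_T}h_T(t)Y(t)e^{-i\lambda t}.$$
The periodogram and the functionals under study are
$$I_T(\lambda)=\frac{|d_T(\lambda)|^2}{2\pi H_{2,T}(0)},\qquad J_{k,T}(\varphi)=\int_\Lambda\varphi(\lambda)I_T^k(\lambda)\,d\lambda .$$

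For $k=1$, the $n$th cumulant is classically $O(T^{1-n})$, as for a sample mean; see [3]. The squared periodogram of a Gaussian series was studied by Deo and Chen [5]. General powers were treated by Chiu [4] and by McElroy and Holan [10] under summability of cumulants. Sakhno [11, Theorem 1(3)] states that, for bounded continuous spectral densities and weights,
$$\operatorname{cum}\big(J_{m_1,T}(\varphi_1),\dots,J_{m_n,T}(\varphi_n)\big)=O(T^{1-n}).\tag{1}$$
Her non-Gaussian central limit theorems are derived from this bound.

We determine how small these cumulants can be guaranteed to be. Under the same assumptions, (1) holds in general exactly when $n\le4$ or all $m_i=1$. In every other case we find the correct exponent and an example that attains it. The corrected bound still suffices for the method of cumulants.

The discrepancy is visible in the distribution of $J_{k,T}$. After standardization, the cumulants of orders $5,7,\dots,2k+1$ can be as large as the skewness. Under further conditions, this yields a lower bound on the error of every Edgeworth correction of degree less than $2k$. For a class of linear processes, it also yields the correct expansion.

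## 2 Results and discussion

**Assumption 2.** Each $f_r$, extended periodically, is bounded and continuous.

**Assumption 3.** The weight functions are real, bounded and continuous.

For $s\in\{1,2,\dots,\infty\}$, we say that $Y$ is of *class $s$* if $f_r=0$ for all odd $r<2s+1$. Every process is of class $1$. Gaussian processes, and all processes with the same law as $-Y$, are of class $\infty$.

For integers $m_1\ge\dots\ge m_n\ge1$, put
$$\omega_s=\omega_s(m_1,\dots,m_n)=\max\left\{1,\ \max_{1\le a\le n}\min\left(\Big\lfloor\frac{n-a}{2s}\Big\rfloor,\ 1+\sum_{i=1}^a(m_i-1)\right)\right\},$$
and $\omega_\infty=1$.

**Theorem 1.** *Let Assumptions 1 and H hold, let $Y$ be of class $s$, and let all $f_r$ and $\varphi_i$ be bounded. Then*
$$\operatorname{cum}\big(J_{m_1,T}(\varphi_1),\dots,J_{m_n,T}(\varphi_n)\big)=O(T^{\omega_s-n}).$$

**Theorem 2.** *For each $s$ there is an i.i.d. sequence of class $s$, satisfying Assumptions 1 and 2, with the following property. For every taper satisfying Assumption H, every $n$ and all $m_1\ge\dots\ge m_n\ge1$,*
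$$\liminf_{T\to\infty}T^{n-\omega_s}\operatorname{cum}\big(J_{m_1,T}(1),\dots,J_{m_n,T}(1)\big)>0 .$$
*For $s=1$ one can take centred Poisson variables.*

Thus (1) holds throughout class $s$ if and only if $m_1=1$ or $n\le4s$.

Suppose that all $m_i=k\ge2$ and $s<\infty$. An integer $\omega\ge2$ is at most $\omega_s$ exactly when some integer $a$ satisfies $(\omega-1)/(k-1)\le a\le n-2s\omega$. Therefore
$$\omega_s(k,\dots,k)=\max\left\{1,\Big\lfloor\frac{(k-1)n+1}{2s(k-1)+1}\Big\rfloor\right\}.\tag{2}$$

The next theorem shows that the failure of (1) is typical of non-Gaussian processes. Fix $k\ge2$ and a weight $\varphi$. Let $\widehat g(u)=\int g(t)e^{-iut}dt$, and put
$$b=\int_\Lambda\varphi(\lambda)f^{k-1}(\lambda)f_3(\lambda,-\lambda)\,d\lambda,\qquad
\tau=\frac{\sqrt{2\pi}\,k\,k!\,b}{\widehat{h^2}(0)^{3/2}},\qquad
\rho(u)=\frac{\widehat{h^2}(2u)}{\widehat{h^2}(0)} .$$
The symmetries of $f_3$ make $b$ real.

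Let $X_1,X_2$ be independent centred normal variables with variances $(1+\rho)/2$ and $(1-\rho)/2$. Denote by $\Pi_j(\rho)$ the coefficient of $z^{2j}$ in $E\big((X_1+z)^2+X_2^2\big)^k$. Then $\Pi_j(\rho)>0$ for $0\le j\le k$ and $|\rho|\le1$, and $\Pi_k=1$.

**Theorem 3.** *Let Assumptions 1–3 and H hold. For $2\le j\le k$,*
$$\lim_{T\to\infty}T^{j+1}\operatorname{cum}_{2j+1}\big(J_{k,T}(\varphi)\big)
=(2j+1)!\,\varphi(0)f(0)^{k-j}\tau^{2j}\int_{\mathbb R}\widehat{h^3}(u)^{2j}\,\Pi_j(\rho(u))\,du .$$
*In particular, (1) fails at order $n=2k+1$ whenever $\varphi(0)b\ne0$.*

We now turn to distribution functions. Put
$$\sigma_T^2=T\operatorname{var}J_{k,T}(\varphi),\qquad S_T=\frac{\sqrt T\,\big(J_{k,T}(\varphi)-EJ_{k,T}(\varphi)\big)}{\sigma_T}.$$
Let $F_T$ be the distribution function of $S_T$, and let $\kappa_{n,T}$ be its cumulants. With $\Phi$ the standard normal distribution function and $\mathrm{He}_l$ the monic Hermite polynomials, define
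$$G_T(x)=\Phi(x)-\Phi'(x)\sum_{j=1}^k\frac{\kappa_{2j+1,T}}{(2j+1)!}\,\mathrm{He}_{2j}(x),$$
$$D_T=\inf_{\deg P<2k}\ \sup_x\big|F_T(x)-\Phi(x)-P(x)\Phi'(x)\big| .$$
The infimum is over real polynomials, which may depend on $T$ and on the law of $Y$.

**Assumption 4.** For some $K\ge1$ and all $r\ge2$, $\|f_r\|_\infty\le(Kr)^{Kr}$.

**Theorem 4.** *Let Assumptions 1–4 and H hold, and let $k\ge2$. If $\liminf\sigma_T>0$ and $\varphi(0)b\ne0$, then*
$$\liminf_{T\to\infty}\sqrt T\,D_T>0 .$$

For linear processes we can show that degree $2k$ is also enough.

**Assumption L.** $Y(t)=\sum_{j\in\mathbb Z}\psi_j\xi_{t-j}$, where $|\psi_j|\le C\varrho^{|j|}$ for some $\varrho<1$. The $\xi_t$ are i.i.d. and centred, with $E|\xi_0|^r\le(Kr)^{Kr}$ for some $K$ and all $r$. They have a positive $C^\infty$ density $q$, and each derivative of $\log q$ grows at most polynomially.

For example, stationary ARMA processes driven by a centred finite mixture of nondegenerate normal laws satisfy Assumption L.

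**Theorem 5.** *Let Assumptions L, 3 and H hold, let $k\ge2$, and suppose that $\int_\Lambda\varphi f^k\ne0$. Then $\liminf\sigma_T>0$ and*
$$\sup_x|F_T(x)-G_T(x)|=O(T^{-1}).$$
*Moreover:*

1. *If $\varphi(0)\,E\xi_0^3\sum_j\psi_j\ne0$, then $D_T\asymp T^{-1/2}$.*
2. *Otherwise, the usual expansion $\Phi-\frac16\kappa_{3,T}\mathrm{He}_2\,\Phi'$ approximates $F_T$ uniformly with error $o(T^{-1/2})$.*

**Remark 1.** The simplest counterexample to (1) can be checked by hand. Let $Y$ be i.i.d., $h=1$ on $[-1,1]$, $\varphi=1$ and $N=2T+1$. Then
$$J_{1,T}=\frac1N\sum_tY(t)^2,\qquad J_{2,T}=\frac1{2\pi N^2}\sum_{t_1+t_2=t_3+t_4}Y(t_1)Y(t_2)Y(t_3)Y(t_4).$$
There are $\frac23N^3+O(N^2)$ quadruples with distinct entries. For each of them, the joint cumulant of the product with four copies of $\sum_tY(t)^2$ is $4!\,(EY(0)^3)^4$. The other $O(N^2)$ quadruples contribute $O(1)$ each. Hence
$$\operatorname{cum}(J_{2,T},J_{1,T},J_{1,T},J_{1,T},J_{1,T})=\frac8\pi\big(EY(0)^3\big)^4N^{-3}+O(N^{-4}),$$
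whereas (1) gives $O(N^{-4})$.

**Remark 2.** The argument for (1) in [11] asserts that no partition produces more Fejér-type kernels than the best pairing does. Partitions with blocks of odd size can produce more, because such blocks can pin one frequency at zero while leaving the others free.

Since $\omega_1\le(n-1)/2$ for $n\ge3$, Theorem 1 shows that the joint cumulants of order $n\ge3$ of the variables $\sqrt T J_{m_i,T}(\varphi_i)$ are $O(T^{-1/2})$. This restores the step of [11] in which (1) is used. We standardize by the exact variance and do not use the limit covariance given there.

**Remark 3.** Edgeworth expansions for $k=1$ were obtained by Janas [8], and their first correction has the usual degree two. Faÿ [6] used expansions for finitely many Fourier transforms to bound moments of nonlinear functionals of the periodogram. We know of no earlier Edgeworth expansion for $J_{k,T}$ itself with $k\ge2$.

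Suppose that $Y$ is as in Theorem 4, and that we approximate $F_T$ by the law of the same standardized statistic for a fixed process with symmetric innovations satisfying Theorem 5. By Theorems 4 and 5(2), the uniform error is at least $cT^{-1/2}$ for large $T$. This remains so even if the two laws have the same skewness.

## 3 Proofs

We expand the cumulants by the formula of Leonov and Shiryaev [9]. Each term is bounded by a form of the Hölder–Young–Brascamp–Lieb inequality. This way of counting powers of $T$ goes back to Avram and Brown [1] and was developed in [2]; we include a proof because we need explicit constants. The main new step is Lemma 2, which solves the resulting extremal problem for partitions.

Let $M=\sum_im_i$. Consider a table with $n$ rows, where row $i$ has $m_i$ cells of sign $+1$ and $m_i$ cells of sign $-1$. A cell $x$ has row $i(x)$ and sign $\varepsilon_x$. A partition $\nu$ of the cells into blocks is *indecomposable* if no nonempty proper set of rows is a union of blocks. The formula of [9] gives
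$$\operatorname{cum}\big(J_{m_1,T}(\varphi_1),\dots,J_{m_n,T}(\varphi_n)\big)=\sum_\nu Q_T(\nu),\tag{3}$$
where the sum is over indecomposable partitions and
$$Q_T(\nu)=\frac1{(2\pi H_{2,T}(0))^{M}}\int_{\Lambda^n}\prod_i\varphi_i(\alpha_i)\prod_{B\in\nu}\operatorname{cum}\big(d_T(\varepsilon_x\alpha_{i(x)}),\,x\in B\big)\,d\alpha .$$
Since $EY(t)=0$, only partitions without singletons contribute.

For a partition $\nu$ with $p$ blocks, define
$$V(\nu)=\Big\{\alpha\in\mathbb R^n:\ \sum_{x\in B}\varepsilon_x\alpha_{i(x)}=0\ \text{ for all }B\in\nu\Big\},$$
$$w(\nu)=\dim V(\nu)-M+p=\dim V(\nu)-\frac12\sum_{B\in\nu}(|B|-2).$$

Write $H=H_{1,T}$. Summation by parts gives $|H(\lambda)|\le CT/(1+T|\lambda|)$ on $\Lambda$. With norms taken in normalized Lebesgue measure, it follows that
$$\|H\|_{1/\theta}\le\frac{C}{1-\theta}\,T^{1-\theta},\qquad 0\le\theta<1.\tag{4}$$
Also $H_{2,T}(0)\sim T\widehat{h^2}(0)$. By Assumption 1, with $\gamma_r=-\gamma_1-\dots-\gamma_{r-1}$,
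$$\operatorname{cum}\big(d_T(\lambda_1),\dots,d_T(\lambda_r)\big)=\int_{\Lambda^{r-1}}f_r(\gamma)\prod_{j=1}^rH(\lambda_j-\gamma_j)\,d\gamma .\tag{5}$$

**Lemma 1.** *There are $C$ and $T_0$, depending only on $h$, such that for $T\ge T_0$ and every $\nu$ without singletons,*
$$|Q_T(\nu)|\le(CM)^{2M}\prod_i\|\varphi_i\|_\infty\prod_{B\in\nu}\|f_{|B|}\|_\infty\ T^{w(\nu)-n}.$$

*Proof.* Apply (5) to each block and bound the weights and spectral densities by their suprema. It remains to integrate $\prod_x|H(y_x)|$, where
$$y_x=\varepsilon_x\alpha_{i(x)}-\gamma_x,\qquad \sum_{x\in B}\gamma_x=0\quad(B\in\nu).$$
The $y_x$ are integer linear forms in $n+2M-p$ free variables. Their common kernel is isomorphic to $V(\nu)$, so their rank is $R=n+2M-p-\dim V(\nu)$.

Since $\sum_xy_x=0$, for each cell $z$ there is a set $\mathcal B_z$ of $R$ cells, not containing $z$, whose forms are linearly independent. Let $\theta_x$ be the proportion of the $2M$ sets $\mathcal B_z$ that contain $x$. Then $\theta_x\le1-1/(2M)$ and $\sum_x\theta_x=R$. Moreover,
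$$\prod_{x:\,\theta_x>0}|H(y_x)|=\prod_z\Big(\prod_{x\in\mathcal B_z}|H(y_x)|^{1/\theta_x}\Big)^{1/(2M)} .$$

Linearly independent integer forms map Haar measure on a torus to Haar measure. Apply Hölder's inequality to the product over $z$, and bound the factors with $\theta_x=0$ by $\|H\|_\infty$. By (4), the normalized integral is at most
$$\prod_x\|H\|_{1/\theta_x}\le(CM)^{2M}T^{2M-R}.$$
The prefactor in $Q_T(\nu)$ is at most $C^MT^{-M}$, and $M-R=w(\nu)-n$. ∎

Call $\nu$ a *star* if there is a row, its centre, with these three properties:

- each other row gives two cells of opposite signs to a block of size three, whose third cell lies in the centre;
- the remaining cells of each such row are paired within that row, with opposite signs;
- the remaining cells of the centre are paired among themselves.

Stars are indecomposable.

**Lemma 2.** *Let $\nu$ be indecomposable, with no block of odd size less than $2s+1$. Then $w(\nu)\le\omega_s$. If $w(\nu)=(n-1)/2\ge2$, then $\nu$ is a star.*

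*Proof.* Let $A$ be the set of rows $i$ such that $\alpha_i=0$ for all $\alpha\in V(\nu)$. Put $a=|A|$.

*Step 1: if $A$ is empty, then $w(\nu)\le1$.* Split each row into pairs of cells of opposite signs. Regard each pair as an edge, directed from the block containing its negative cell to the block containing its positive cell. This gives a multigraph with $p$ vertices, $M$ edges and, say, $c$ components. Its circulations form a space $Z_1\oplus\dots\oplus Z_c$ of dimension $M-p+c$, with one summand for each component. Giving the value $\alpha_i$ to every edge from row $i$ embeds $V(\nu)$ in this space.

By indecomposability, we can order the components so that, for each $j\ge2$, some edge $g_j$ of component $j$ comes from the same row as an edge $g_j'$ of an earlier component. The $c-1$ functionals $\ell_j(z)=z(g_j)-z(g_j')$ vanish on the image of $V(\nu)$.

Since $A$ is empty, some $\alpha\in V(\nu)$ gives $g_j$ a nonzero value. Restricting its circulation to component $j$ shows that $\ell_j\ne0$ on $Z_j$. On the other hand, $\ell_2,\dots,\ell_{j-1}$ vanish on $Z_j$. So the functionals are linearly independent, and $\dim V(\nu)\le M-p+1$.

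*Step 2: reduction when $a\ge1$.* Call a block *inner* if it lies entirely in the rows of $A$. Delete these rows from the table. The blocks that are not inner induce a partition of the remaining rows, which splits into indecomposable pieces $\mu$.

We have $V(\nu)\cong\bigoplus_\mu V(\mu)$, and no coordinate vanishes identically on $V(\mu)$. In particular, $\mu$ has no singletons. By Step 1, the integer $w(\mu)$ is at most $1$.

Let $l_\mu$ be the number of cells deleted from the blocks of $\mu$. Indecomposability gives $l_\mu\ge1$, and the definition of $w$ gives
$$w(\nu)=\sum_\mu\Big(w(\mu)-\frac{l_\mu}2\Big)+\sum_{B\text{ inner}}\Big(1-\frac{|B|}2\Big).\tag{6}$$
We bound (6) in two ways.

*Step 3: first bound.* Let $L$ be the total number of pieces and inner blocks, and let $M_A=\sum_{i\in A}m_i$. By (6), $w(\nu)\le L-M_A$.

For each cell in a row of $A$, join that row to the piece or inner block containing the cell. The resulting bipartite multigraph is connected, with $a+L$ vertices and $2M_A$ edges. Hence $L\le2M_A-a+1$, and
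$$w(\nu)\le1+\sum_{i\in A}(m_i-1)\le1+\sum_{i=1}^a(m_i-1).$$

*Step 4: second bound.* The only positive terms in (6) come from pieces with $w(\mu)=l_\mu=1$, and each equals $1/2$.

Before deletion, the blocks of such a piece had an odd number of cells in total. One of them therefore had odd size, which is impossible if $s=\infty$. For finite $s$, that block had at least $2s+1$ cells and still has at least $2s$. Thus
$$1=w(\mu)\le\dim V(\mu)-(s-1),$$
so $\mu$ occupies at least $s$ rows. There are at most $(n-a)/s$ such pieces, and $w(\nu)\le\lfloor(n-a)/(2s)\rfloor$. Together with Steps 1 and 3, this proves $w(\nu)\le\omega_s$.

Finally, let $w(\nu)=(n-1)/2\ge2$. Then $a\ge1$ by Step 1. By Step 4 and (6), $a=1$, all inner blocks are pairs, and there are $n-1$ pieces, each a single row with $w(\mu)=l_\mu=1$. For such a piece $\dim V(\mu)=1$, so its blocks are pairs of cells of opposite signs. Hence $\nu$ is a star. ∎

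**Proof of Theorem 1.** In class $s$, the terms of (3) with a block of odd size less than $2s+1$ vanish. Apply Lemmas 1 and 2 to the other terms. ∎

**Proof of Theorem 2.** We first construct a centred variable with cumulants $\chi_r$ such that $\chi_r=0$ for odd $r<2s+1$ and $\chi_r>0$ for all other $r\ge2$. For $s=\infty$, take the difference of two i.i.d. Poisson variables.

For finite $s$, put $c_i=\prod_{1\le l\le s,\,l\ne i}(i^2-l^2)^{-1}$ for $1\le i\le s$. Take
$$\sum_{i=1}^s\operatorname{sgn}(c_i)\,i\,(N_i-EN_i),$$
where the $N_i$ are independent Poisson variables with means $|c_i|/i^3$. The even cumulants are positive. For $u\ge0$, the cumulant $\chi_{2u+3}=\sum_ic_i(i^2)^u$ is the divided difference of $y\mapsto y^u$ at $1^2,\dots,s^2$. It is zero for $u\le s-2$ and positive for $u\ge s-1$, as required.

Let $Y$ be i.i.d. with this law, so that $f_r=(2\pi)^{1-r}\chi_r$ is constant. With all $\varphi_i=1$, integration over $\alpha$ gives
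$$Q_T(\nu)=\frac{(2\pi)^n}{(2\pi H_{2,T}(0))^M}\ \sum_{t\in\mathcal L}\ \prod_{B\in\nu}\chi_{|B|}\,h_T(t_B)^{|B|}.$$
Here $\mathcal L$ is the lattice of integer vectors $(t_B)_{B\in\nu}$ satisfying $\sum_{x\in\text{row }i}\varepsilon_xt_{B(x)}=0$ for all $i$, where $B(x)$ is the block containing $x$. In particular, every $Q_T(\nu)$ is nonnegative.

The system defining $\mathcal L$ is the transpose of the one defining $V(\nu)$. So $\mathcal L$ has rank $p-n+\dim V(\nu)$. It also contains the constant vectors. Since $h$ is bounded away from zero on some interval, at least $cT^{p-n+\dim V(\nu)}$ points of $\mathcal L$ have all $h_T(t_B)\ge c$, for some $c>0$ and all large $T$. Therefore $Q_T(\nu)\ge c'T^{w(\nu)-n}$ whenever all $\chi_{|B|}>0$.

It remains to find one such indecomposable $\nu$ with $w(\nu)\ge\omega_s$. If $\omega_s=1$, form one block from two cells of opposite signs in every row. Pair the other cells within their rows, with opposite signs. Then $\dim V(\nu)=n$ and $w(\nu)=1$.

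If $\omega=\omega_s\ge2$, choose $a\ge1$ with
$$n-a\ge2s\omega,\qquad 2+\sum_{i\le a}(2m_i-2)\ge2\omega,$$
and build $\nu$ as follows.

1. For each $i<a$, join rows $i$ and $i+1$ by a block of two cells. This leaves at least $2\omega$ unused cells in the first $a$ rows.
2. Divide the last $n-a$ rows into $2\omega$ groups of at least $s$ rows.
3. For each group, form a block from two cells of opposite signs in each of its rows and one unused cell of the first $a$ rows.
4. Pair the remaining cells of the last $n-a$ rows within their rows, with opposite signs. Pair the remaining cells of the first $a$ rows arbitrarily.

This partition is indecomposable, and its odd blocks have size at least $2s+1$. Every $\alpha$ with $\alpha_1=\dots=\alpha_a=0$ lies in $V(\nu)$, and $\frac12\sum_B(|B|-2)=n-a-\omega$. Hence $w(\nu)\ge\omega$. ∎

**Proof of Theorem 3.** We need two consequences of (5). First, if $\lambda_1+\dots+\lambda_r=0$, then
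$$\frac1T\operatorname{cum}\Big(d_T\big(\lambda_1+\tfrac{u_1}T\big),\dots,d_T\big(\lambda_r+\tfrac{u_r}T\big)\Big)\to(2\pi)^{r-1}f_r(\lambda_1,\dots,\lambda_{r-1})\,\widehat{h^r}\Big(\sum_lu_l\Big).\tag{7}$$
Indeed, Young's inequality and (4) with $\theta=1-1/r$ bound the left side by $C\|f_r\|_\infty$, uniformly in all arguments. If $f_r$ in (5) is a trigonometric monomial, (7) is the convergence of a Riemann sum. The general case follows by uniform approximation.

Second, for $\alpha,\beta\in\Lambda$,
$$\big|\operatorname{cum}\big(d_T(\alpha),d_T(-\alpha),d_T(\beta)\big)\big|\le CT(1+T|\beta|)^{-1/2}.\tag{8}$$
Indeed, the three arguments of $H$ in (5) add up to $\beta$, so one of them is at distance at least $|\beta|/3$ from $2\pi\mathbb Z$. At that argument,
$$|H|\le CT^{1/2}(1+T|\beta|)^{-1/2}|H|^{1/2}.$$
Young's inequality with exponents $4,8/7,8/7$ and (4) bound the convolution of $|H|^{1/2}$, $|H|$ and $|H|$ by $CT^{1/2}$. This proves (8).

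Now take $n=2j+1$ and all $m_i=k$. By (2), $\omega_1=j$. By Lemmas 1 and 2, the partitions that are not stars contribute $O(T^{-j-2})$ to (3).

Put $\tilde d=d_T/\sqrt{2\pi H_{2,T}(0)}$. In a star, a row other than the centre can be arranged in $k\,k!$ ways. If it is attached to a cell of the centre carrying the frequency $\beta$, its total contribution is
$$g_T(\beta)=k\,k!\int_\Lambda\varphi(\alpha)\big(EI_T(\alpha)\big)^{k-1}\operatorname{cum}\big(\tilde d(\alpha),\tilde d(-\alpha),\tilde d(\beta)\big)\,d\alpha .$$
There are $2j+1$ choices of the centre, and $(2j)!$ ways to attach the other rows to a given set of its cells. The sum over stars is therefore
$$(2j+1)!\int_\Lambda\varphi(\beta)\sum_{\mathcal S}\ \prod_{x\in\mathcal S}g_T(\varepsilon_x\beta)\sum_{\mathcal P}\prod_{\{x,y\}\in\mathcal P}\operatorname{cum}\big(\tilde d(\varepsilon_x\beta),\tilde d(\varepsilon_y\beta)\big)\,d\beta .\tag{9}$$
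Here $\mathcal S$ runs over the sets of $2j$ cells of the centre, and $\mathcal P$ runs over the pairings of its other cells.

Substitute $\beta=u/T$. By (7) and (8),
$$\sqrt T\,g_T(\pm u/T)\to\tau\,\widehat{h^3}(u),\qquad \big|\sqrt T\,g_T(\pm u/T)\big|\le C(1+|u|)^{-1/2}.$$
The covariances in (9) are uniformly bounded. They converge to $f(0)$ for opposite signs and to $f(0)\rho(u)$ for equal signs.

Let $Z=X_1+iX_2$, with $X_1,X_2$ as in the definition of $\Pi_j(\rho(u))$. Then $E|Z|^2=1$ and $EZ^2=\rho(u)$. By Wick's formula, the sum over $\mathcal S$ and $\mathcal P$ of the products of limiting covariances is $f(0)^{k-j}$ times the coefficient of $z^{2j}$ in $E(Z+z)^k(\bar Z+z)^k$. That coefficient is $\Pi_j(\rho(u))$.

Since $(1+|u|)^{-j}$ is integrable for $j\ge2$, dominated convergence gives the stated limit. ∎

Theorems 4 and 5 both use the next lemma. Its passage from factorial bounds on cumulants to characteristic functions follows the approach of Saulis and Statulevičius [12].

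**Lemma 3.** *Let Assumptions 1–4 and H hold, let $k\ge2$, and let $\liminf\sigma_T>0$. Then, for some $\delta>0$,*
$$\int_{|u|\le T^\delta}\Big|Ee^{iuS_T}-\int e^{iux}\,dG_T(x)\Big|\,\frac{du}{|u|}=O(T^{-1}).$$

*Proof.* The sum (3) has at most $(2M)^{2M}$ terms. Lemmas 1 and 2, Assumption 4 and (2) give, for all $n\ge3$ and all $T$ beyond a threshold independent of $n$,
$$|\kappa_{n,T}|\le(Cn)^{Cn}\,T^{\lfloor((k-1)n+1)/(2k-1)\rfloor-n/2}\le(Cn)^{Cn}\Delta^{2-n},\qquad \Delta=T^{1/(4k-2)}.\tag{10}$$
The first power of $T$ in (10) is $T^{-1/2}$ for $n=3,5,\dots,2k+1$. It is at most $T^{-1}$ for every other $n\ge3$.

Let $N$ be the least even integer with $N\ge T^{3\delta}$, and put
$$L(z)=\sum_{n=3}^N\frac{\kappa_{n,T}}{n!}z^n,\qquad L_1(z)=\sum_{j=1}^k\frac{\kappa_{2j+1,T}}{(2j+1)!}z^{2j+1}.$$
Then $\int e^{iux}dG_T(x)=e^{-u^2/2}\big(1+L_1(iu)\big)$.

Let $|z|\le\sqrt N$ and $4k\le n\le N$. Since $\Delta^{2-4k}=T^{-1}$, (10) gives
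$$|\kappa_{n,T}z^n|\le C'T^{-1}|z|^{4k}\big(C'N^{C'}/\Delta\big)^{n-4k},$$
where $C'$ does not depend on $\delta$. For small $\delta$ and large $T$, the ratio of this geometric sequence is at most $1/2$. Hence, on the disc $|z|\le\sqrt N$,
$$|L(z)-L_1(z)|\le CT^{-1}|z|(1+|z|)^{4k},\qquad |L_1(z)|\le CT^{-1/2}|z|(1+|z|)^{2k}.$$
Decreasing $\delta$ if necessary, we obtain $|L|\le1$ on this disc and
$$\big|e^{L(z)}-1-L_1(z)\big|\le CT^{-1}|z|(1+|z|)^{4k+1}.\tag{11}$$

Write $\exp(z^2/2+L(z))=\sum_l\eta_lz^l$. Then $\eta_l=ES_T^l/l!$ for $l\le N$. Cauchy's inequality gives $|\eta_l|\le e^{N/2+1}N^{-l/2}$ for all $l$. Since $N$ is even, Taylor's formula gives, for $|u|\le T^\delta$ and large $T$,
$$\big|Ee^{iuS_T}-e^{-u^2/2+L(iu)}\big|\le\eta_N|u|^N+\sum_{l\ge N}|\eta_l||u|^l\le3e\Big(\frac{\sqrt e\,|u|}{\sqrt N}\Big)^N\le C|u|2^{-N}.$$
Combine this with (11) and integrate. ∎

**Proof of Theorem 4.** The Fourier transforms of $\mathrm{He}_l\Phi'$, $0\le l\le2k$, are nonzero multiples of $u^le^{-u^2/2}$. They are linearly independent on $(-1,1)$. So there is a Schwartz function $g$, with $\widehat g$ supported in $[-1,1]$, such that
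$$\int g\,\mathrm{He}_l\,\Phi'=0\quad(l<2k),\qquad \int g\,\mathrm{He}_{2k}\,\Phi'=1 .$$

The function $F_T-G_T$ is integrable. By Parseval's identity and Lemma 3, $\int g\,(F_T-G_T)=O(T^{-1})$. Hence, uniformly over polynomials $P$ of degree less than $2k$,
$$\int g\,\big(F_T-\Phi-P\Phi'\big)=-\frac{\kappa_{2k+1,T}}{(2k+1)!}+O(T^{-1}).$$
It follows that
$$\|g\|_1D_T\ge\frac{|\kappa_{2k+1,T}|}{(2k+1)!}-O(T^{-1}).$$
By Theorem 1, $\sigma_T$ is bounded. By Theorem 3 with $j=k$, we therefore have $\liminf\sqrt T\,|\kappa_{2k+1,T}|>0$. ∎

**Proof of Theorem 5.** Put $\psi(\lambda)=\sum_j\psi_je^{-ij\lambda}$. With $\gamma_r$ as in (5),
$$f_r(\gamma)=(2\pi)^{1-r}\operatorname{cum}_r(\xi_0)\prod_{j=1}^r\psi(\gamma_j).$$
So Assumptions 1, 2 and 4 hold, and
$$b=\frac{E\xi_0^3\,\sum_j\psi_j}{2\pi E\xi_0^2}\int_\Lambda\varphi f^k .\tag{12}$$

Write $J=J_{k,T}(\varphi)$. For $n=1$, the only partitions with $w(\nu)=1$ are the $k!$ pairings of cells of opposite signs. Lemma 1 and (7) thus give $EJ\to J_\infty:=k!\int\varphi f^k\ne0$, in agreement with [11, Theorem 1(1)]. By Theorem 1, $E(J-EJ)^4=O(T^{-2})$.

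Let $\tilde J$ be the same functional computed from $\sum_{|j|\le T}\psi_j\xi_{t-j}$. It is a homogeneous polynomial of degree $2k$ in the variables $\xi_t$, $|t|\le2T$. By Hölder's inequality, $E|J-\tilde J|=O(T^C\varrho^T)$.

Choose a smooth $\zeta:\mathbb R\to[0,1]$, compactly supported away from $0$ and equal to $1$ near $J_\infty$. Markov's inequality gives $E(1-\zeta(\tilde J))=O(T^{-2})$.

We now integrate by parts, as in Malliavin calculus, along the radial direction. Put
$$X=\frac1{\sqrt T}\sum_{|t|\le2T}\xi_t\frac{\partial}{\partial\xi_t},\qquad U=\frac1{\sqrt T}\sum_{|t|\le2T}\big(1+\xi_t(\log q)'(\xi_t)\big).$$
If $W$ is smooth, and $W$ and its first derivatives grow at most polynomially, then $E[XW]=-E[UW]$.

Taking $W=1$ shows that $U$ is a normalized sum of centred i.i.d. variables. Each of its moments is therefore bounded in $T$. For $l\ge1$, $X^lU$ is $T^{-(l+1)/2}$ times a sum of $4T+1$ i.i.d. variables having all moments. So its moments are bounded too.

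Let $\Xi=e^{iv\sqrt T\tilde J}$ with $v\ne0$. Homogeneity gives $X\Xi=2kiv\tilde J\,\Xi$. Thus, when $W$ is as above and vanishes wherever $\tilde J$ is near zero,
$$E[\Xi W]=-\frac1{2kiv}\,E\big[\Xi\,(X+U)(W/\tilde J)\big].$$
Start with $W=\zeta(\tilde J)$ and apply this identity $l$ times. The last factor becomes a finite sum of terms, each the product of

- a nonpositive power of $T$,
- a fixed smooth function of $\tilde J$, compactly supported away from $0$, and
- a fixed polynomial in $U,XU,\dots,X^{l-1}U$.

Its $L_1$ norm is bounded in $T$. Consequently, for every $l\ge1$,
$$\big|Ee^{iv\sqrt TJ}\big|\le C_l|v|^{-l}+CT^{-2},\qquad 0<|v|\le T^2.\tag{13}$$

For a large fixed $v$ and all large $T$, (13) gives
$$1-\tfrac12v^2\sigma_T^2\le\big|Ee^{iv\sqrt TJ}\big|\le\tfrac12 .$$
Hence $\liminf\sigma_T>0$, and Lemma 3 applies.

Esseen's smoothing inequality [7, Section XVI.3] states that
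$$\sup_x|F_T-G_T|\le\frac1\pi\int_{-T}^T\Big|Ee^{iuS_T}-\int e^{iux}dG_T(x)\Big|\frac{du}{|u|}+\frac{24\sup|G_T'|}{\pi T}.$$
By Lemma 3, the range $|u|\le T^\delta$ contributes $O(T^{-1})$. On the remaining range, the transform of $G_T$ is smaller than every power of $T^{-1}$. There we use (13) with $v=u/\sigma_T$ and $l\ge1/\delta$, and again obtain $O(T^{-1})$. Since $G_T'$ is uniformly bounded, the expansion follows.

In case (1), $\varphi(0)b\ne0$ by (12), so Theorem 4 gives the lower bound on $D_T$. The upper bound follows by taking $P=0$, since $\sup|G_T-\Phi|=O(T^{-1/2})$.

In case (2), $\varphi(0)b=0$. Theorem 3 then gives $\kappa_{2j+1,T}=o(T^{-1/2})$ for $2\le j\le k$, so these terms of $G_T$ can be dropped. ∎

## References

1. Avram, F., Brown, L.: A generalized Hölder inequality and a generalized Szegő theorem. *Proc. Amer. Math. Soc.* **107**, 687–695 (1989)
2. Avram, F., Leonenko, N., Sakhno, L.: On a Szegő type limit theorem, the Hölder–Young–Brascamp–Lieb inequality, and the asymptotic theory of integrals and quadratic forms of stationary fields. *ESAIM Probab. Stat.* **14**, 210–255 (2010)
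3. Brillinger, D.R.: *Time Series: Data Analysis and Theory.* Holt, Rinehart and Winston, New York (1975)
4. Chiu, S.-T.: Weighted least squares estimators on the frequency domain for the parameters of a time series. *Ann. Statist.* **16**, 1315–1326 (1988)
5. Deo, R.S., Chen, W.W.: On the integral of the squared periodogram. *Stochastic Process. Appl.* **85**, 159–176 (2000)
6. Faÿ, G.: Moment bounds for non-linear functionals of the periodogram. *Stochastic Process. Appl.* **120**, 983–1009 (2010)
7. Feller, W.: *An Introduction to Probability Theory and Its Applications*, Vol. II, 2nd edn. Wiley, New York (1971)
8. Janas, D.: Edgeworth expansions for spectral mean estimates with applications to Whittle estimates. *Ann. Inst. Statist. Math.* **46**, 667–682 (1994)
9. Leonov, V.P., Shiryaev, A.N.: On a method of calculation of semi-invariants. *Theory Probab. Appl.* **4**, 319–329 (1959)
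10. McElroy, T., Holan, S.: A local spectral approach for assessing time series model misspecification. *J. Multivariate Anal.* **100**, 604–621 (2009)
11. Sakhno, L.: Asymptotics for functionals of powers of a periodogram. *Mod. Stoch. Theory Appl.* **1**, 181–194 (2014). arXiv:1503.05389
12. Saulis, L., Statulevičius, V.A.: *Limit Theorems for Large Deviations.* Kluwer, Dordrecht (1991)
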